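\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathsf{G}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{Tr}

\title{Conditional Moment Loss and Polynomial-Time Generation\\ of High-Dimensional It\^o Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a generator for a $d$-dimensional It\^o process can be learned in time polynomial in $d$. The drift and the volatility are unknown Lipschitz functions and the volatility is uniformly elliptic. No sparsity, convexity or parametric form is assumed. From $d^{\mathrm{poly}(1/\varepsilon)}$ paths observed at $d\cdot\mathrm{poly}(1/\varepsilon)$ dates, and in time $d^{\mathrm{poly}(1/\varepsilon)}$, our algorithm builds an Euler generator whose drift and volatility are accurate to $\varepsilon$ per coordinate. The same accuracy follows in adapted Wasserstein distance. If the data are only approximately Markovian, the error grows linearly with the misspecification. Every estimator needs $d^{\Omega(\varepsilon^{-1/6})}$ paths, so the sample and time complexities are both $d^{(1/\varepsilon)^{\Theta(1)}}$. The algorithm minimizes, date by date, a convex conditional loss which extends the Bures--Wasserstein loss from two moments to a number of moments independent of $d$. The proof shows that a Lipschitz diffusion is stable under causal perturbations of its noise, even when the perturbed noise is Gaussian only through its low moments.
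\end{abstract}

\section{Introduction}

Risk management, hedging and the operation of energy systems rely on simulated scenarios for many interacting quantities. A generator learned from data is most useful when these quantities are too numerous to be modeled by hand. It is also least understood in that case. For Lipschitz dynamics in dimension $d$, the usual nonparametric guarantees require a number of paths exponential in $d$.

\citet{rme} proposed the Conditional Euler Generator (CEGEN). It is an Euler scheme with learned coefficients, trained without a discriminator by comparing conditional means and covariances in the Bures--Wasserstein metric. Their experiments suggest that this combination scales well, with accurate results in dimension $20$. Their guarantee, however, conditions on the cells of a fine partition of $\R^d$, of which there are exponentially many. Their implementation avoids this cost by conditioning on one coordinate at a time, and that loss can vanish between very different diffusions (Appendix~\ref{app:counter}). This leaves a basic question. Can an Euler generator, trained with a tractable conditional loss, learn \emph{every} Lipschitz It\^o process without a curse of dimensionality?

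In this paper we answer yes for uniformly elliptic processes observed on a fine grid. The starting point is that a Lipschitz diffusion is close to a polynomial of its Gaussian noise, with a degree that does not depend on $d$. If the noise were observed, linear regression would suffice. But the noise can only be recovered by subtracting the unknown drift. An estimated drift leaves an error of norm $\varepsilon\sqrt d$ in the noise. This is enough to move it to a region of negligible Gaussian measure, where polynomial approximation gives no control. Our loss prevents this failure by forcing the reconstructed noise to keep Gaussian moments jointly with its past.

\textbf{Main Contributions:}
\begin{itemize}
\item We introduce a conditional moment loss, whose lowest level is the Bures--Wasserstein loss, and a generator (MEGEN) trained by least squares and semidefinite programming.
\item We prove that MEGEN recovers the drift and the volatility to accuracy $\varepsilon$ per coordinate with $d^{\mathrm{poly}(1/\varepsilon)}$ paths and operations, and that it is robust to misspecification (Theorem~\ref{thm:main}).
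\item We prove that an exponent polynomial in $1/\varepsilon$ is necessary, even with unlimited computation and a known volatility (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related works}

Adversarial generators for time series include those of \citet{yoon}, \citet{xu} and \citet{kidger}. For hedging, the relevant error is an adapted Wasserstein distance \citep{bbbe}. The known general rates deteriorate quickly with the dimension. The empirical law of an It\^o process converges logarithmically \citep{heyuan}. The adapted empirical measure converges with an exponent inversely proportional to $d$, even for Markov data \citep{bbbw}. For the sequential diffusion model of \citet{cao}, the exponent decays with the number of conditioning variables. Nonparametric estimation of a multivariate volatility from independent paths is studied in \citet{minimaxvol}. Better dependence on $d$ has been obtained under structural assumptions, such as a sparse linear drift \citep{bento} or a compositional drift \citep{oga}. To our knowledge, no polynomial-time guarantee was known for the whole Lipschitz class, even with identity volatility.

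The closest static result is due to \citet{bk}. They show that a Lipschitz function of an \emph{observed} Gaussian vector is learned by polynomial regression from polynomially many samples, and they prove entropy lower bounds. We use the same Hermite truncation, and Theorem~\ref{thm:lower} is a counterpart for path laws of their lower bound. In our problem the Gaussian vector is hidden and the law of the observed state is unknown. When the noise of a generator is hidden, statistical guarantees need not come with efficient learning; see the cryptographic obstruction of \citet{cllm}. Coefficients that are polynomial in the driving noise also appear in signature models \citep{sigsde}.

Our loss is a moment relaxation in the sense of \citet{lasserre}. Such relaxations of static transport are studied by \citet{mula} and \citet{khoo}, and the bound using two moments is due to \citet{gelbrich}. Attaching program variables to each sample, and checking that the hidden truth is feasible, is an idea from sum-of-squares robust statistics \citep{hopkinsli,kss}. Moment matching replaces a distributional assumption in testable learning \citep{gkk}. Our proof also uses Lindeberg's replacement method, and the contractivity of the Ornstein--Uhlenbeck semigroup at complex times \citep{epperson}. The latter is combined with a conformal map, as in \citet{ei}.

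\section{Problem formulation}

Throughout, $d\ge2$ and the horizon is $1$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\op}$ for the operator norm, and $\|U\|=(\E|U|^2)^{1/2}$. Standard Gaussian measures are denoted by $\gamma$. For a deterministic function $q$, $\|q\|$ is its norm in $L^2(\gamma)$. Fix $K\ge1$. Let $\mathbb S_K$ be the set of symmetric $d\times d$ matrices with spectrum in $[1/K,K]$, and let $\pi$ be the Frobenius projection on this convex set, which clips eigenvalues. The letter $C$ denotes constants that depend only on $K$.

\paragraph{It\^o process}
We observe $N$ independent copies $X^1,\dots,X^N$, on a regular grid of dyadic mesh $\Delta$, of
\[
dX_t=\beta_t\,dt+\Sigma_t\,dW_t,\qquad X_0=x_0\in\R^d .
\]
Here $W$ is a Brownian motion for a filtration $(\mathcal F_t)$, and $\beta,\Sigma$ are progressively measurable. We assume the following for all $t,u\in[0,1]$.
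\begin{itemize}
\item[(A1)] $\Sigma_t\in\mathbb S_K$, $\ \|\beta_t\|\le K\sqrt d$, and $\|\Sigma_t-\Sigma_u\|\le K\sqrt{d(|t-u|+\Delta)}$.
\item[(A2)] There are $\eta\ge0$ and functions $b:[0,1]\times\R^d\to\R^d$ and $\sigma:[0,1]\times\R^d\to\mathbb S_K$ such that
\begin{align*}
|b(t,x)-b(u,y)|+|\sigma(t,x)-\sigma(u,y)|&\le K\big(|x-y|+\sqrt{d|t-u|}\big)\quad\text{for all }x,y,\\
\|\beta_t-b(t,X_t)\|+\|\Sigma_t-\sigma(t,X_t)\|&\le\eta\sqrt d .
\end{align*}
\end{itemize}
The algorithm knows $K$, but not $b$, $\sigma$ or $\eta$.

The main example is the solution of $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$, with $b,\sigma$ as in (A2) and $|b(0,x_0)|\le K\sqrt d$. It satisfies the assumptions with $\eta=0$, after enlarging $K$ independently of $d$. Its Euler scheme of mesh $\Delta$ satisfies them with $\eta=C\sqrt\Delta$. Symmetry of $\sigma$ is no restriction, since by \eqref{eq:AY} below we may replace it by $(\sigma\sigma^\top)^{1/2}$. The factors $\sqrt d$ mean that a typical coordinate is of order one, as for $d$ independent scalar diffusions. Each entry of $b$ and $\sigma$ may depend on all coordinates.

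\paragraph{Polynomial Euler representation}
Let $h=1/n$, $t_i=ih$ and $Z_i=(W_{t_i}-W_{t_{i-1}})/\sqrt h$. Our generators are
\begin{equation}\label{eq:gen}
Y_0=x_0,\qquad dY_t=\hat b_i(Z_{<i})\,dt+\hat\sigma_i(Z_{<i})\,dW_t\quad\text{for }t\in(t_{i-1},t_i],
\end{equation}
where $Z_{<i}=(Z_1,\dots,Z_{i-1})$, $\hat\sigma_i=\pi\circ\hat s_i$, and $\hat b_i,\hat s_i$ are polynomials. In contrast with CEGEN, the coefficients take the past noise as input, instead of the current state.

\paragraph{Evaluation}
Take a fresh copy of $X$, drive $Y$ by the same Brownian motion, and put
\[
\mathcal D(X,Y)^2=\frac1d\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\Big(\|\beta_t-\hat b_i(Z_{<i})\|^2+\|\Sigma_t-\hat\sigma_i(Z_{<i})\|^2\Big)dt ,
\]
with the training data held fixed. Doob's inequality gives $\E\sup_t|X_t-Y_t|^2\le 8d\,\mathcal D^2$. Hence the Wasserstein distance $\mathcal W_2$ between the two path laws, for the supremum norm, is at most $\sqrt{8d}\,\mathcal D$. In the main example both $X$ and $Y$ generate the filtration of $W$. The coupling is then bicausal, and the adapted Wasserstein distance obeys the same bound.

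\section{Moment Euler Generator}\label{sec:method}

\subsection{A loss function based on conditional moments}

The construction depends on one parameter $M\ge2$, a power of two. We set
\begin{equation}\label{eq:param}
r=M^3,\qquad n=1/h=M^{23},\qquad k=M^{c_0},\qquad N=d^{M^{c_1}},\qquad R=N^{1/(4n)} ,
\end{equation}
where $c_0$ and then $c_1$ are sufficiently large absolute integers. We assume $\Delta\le h^5/d$.

We first whiten each path by its realized volatility. Let $\widehat\Sigma_t=I$ on $[0,h^3]$. For $l\ge1$ and $t\in(lh^3,(l+1)h^3]$, let
\[
\widehat\Sigma_t=\pi\Big(\big(h^{-3}\textstyle\sum\delta X\,\delta X^\top\big)^{1/2}\Big),
\]
where the sum runs over the observed increments $\delta X$ in $[(l-1)h^3,lh^3]$. Define the observable quantities
\[
\xi_i=\frac1{\sqrt h}\int_{t_{i-1}}^{t_i}\widehat\Sigma_t^{-1}dX_t,\qquad
\Gamma_i=\frac1h\int_{t_{i-1}}^{t_i}\widehat\Sigma_t^{-1}dt,\qquad
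\bar\Sigma_i=\frac1h\int_{t_{i-1}}^{t_i}\widehat\Sigma_t\,dt .
\]
A superscript $\nu$ refers to the path $X^\nu$.

The unknown noise of a path is represented by formal variables $z_1,\dots,z_n\in\R^d$. Let $\phi_\alpha$ be the orthonormal Hermite polynomials. For a linear functional $\Lambda$ on the polynomials of degree at most $2k$ in $z_1,\dots,z_i$, define the Gram matrix
\[
\Gr(\Lambda)=\big(\Lambda(\phi_\alpha\phi_{\alpha'})\big)_{|\alpha|,|\alpha'|\le k}.
\]
If $\Lambda$ is an expectation then $\Gr(\Lambda)\succeq0$, and for the Gaussian expectation $\Gr(\Lambda)=I$. Start from $\Lambda_0^\nu(1)=1$. Given $(\Lambda^\nu_{i-1})_{\nu\le N}$, call $(\Lambda^\nu)_{\nu\le N}$ \emph{admissible at date $i$} if
\begin{itemize}
\item[(C1)] each $\Lambda^\nu$ extends $\Lambda^\nu_{i-1}$, with $\Gr(\Lambda^\nu)\succeq0$ and $\tr\Gr(\Lambda^\nu)\le R^i$;
\item[(C2)] $\big|\frac1N\sum_\nu\Gr(\Lambda^\nu)-I\big|_{\op}\le \frac{i}{2n}$.
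\end{itemize}
For a drift $\hat b_i$, the \emph{conditional moment loss} is
\begin{equation}\label{eq:loss}
\ell_i(\Lambda)=\frac1N\sum_{\nu=1}^N\Lambda^\nu\Big(\big|\xi_i^\nu-\sqrt h\,\Gamma_i^\nu\,\hat b_i(z_{<i})-z_i\big|^2\Big).
\end{equation}
Minimizing it over admissible families is a semidefinite program. It relaxes the problem of transporting the residual to a Gaussian vector independent of the past. To see the link with CEGEN, take $k=1$ with no past, no trace bound and zero tolerance in (C2). The minimum is then the squared Bures--Wasserstein distance between the empirical mean and covariance of the residuals and the pair $(0,I)$ \citep{gelbrich}. For larger $k$, polynomials of the past play the role of the cells of a partition.

\subsection{MEGEN Algorithm}

Algorithm~\ref{alg} makes one pass through the dates. Every step is convex, and a functional chosen at one date is never revised. Details on the running time are in Appendix~\ref{app:time}.

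\begin{algorithm}[h]
\caption{Algorithm MEGEN.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} paths $X^1,\dots,X^N$, constants $K$ and $M$
\FOR{$i=1,\dots,n$}
\STATE $\hat b_i\leftarrow\arg\min_q\sum_\nu\Lambda^\nu_{i-1}\big(|(X^\nu_{t_i}-X^\nu_{t_{i-1}})/h-q(z_{<i})|^2\big)$ over polynomials of degree $\le r$
\STATE $\hat s_i\leftarrow\arg\min_q\sum_\nu\Lambda^\nu_{i-1}\big(|\bar\Sigma_i^\nu-q(z_{<i})|^2\big)$ over polynomials of degree $\le r$
\STATE $(\Lambda_i^\nu)_\nu\leftarrow$ an admissible family that minimizes $\ell_i$ up to an additive error $h^2$
\ENDFOR
\STATE {\bfseries Output:} the generator \eqref{eq:gen}
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $\Delta\le M^{-115}/d$. From $N=d^{M^{c_1}}$ paths, MEGEN returns a generator $Y$ such that
\[
\big(\E\,\mathcal D(X,Y)^2\big)^{1/2}\le C\Big(\frac1M+\eta\Big).
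\]
Here $c_1$ is an absolute constant and $C$ depends only on $K$. The number of operations is polynomial in $N$ and in the logarithm of the largest observed value.
\end{theorem}

Taking $M$ of order $C/\varepsilon$ gives the error $\varepsilon+C\eta$ at the cost $d^{\mathrm{poly}(1/\varepsilon)}$. The next result shows that this is the right form of complexity.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le c$ and $d\ge1/\varepsilon$. Suppose that an estimator $\widehat P$, based on $N$ continuously observed paths, satisfies $\E\,\mathcal W_2(\widehat P,\mathcal L(X))\le\varepsilon\sqrt d$ for every diffusion $dX_t=b(X_t)dt+dW_t$, $X_0=0$, that obeys (A1) and (A2) with $K=1$ and $\eta=0$. Then $N\ge d^{\,c\varepsilon^{-1/6}}$.
\end{theorem}

\begin{remark}
The factor $1/d$ in the mesh is used only to estimate the volatility along each path. If the volatility is a known constant matrix, we use it as $\widehat\Sigma$, and the proof of Theorem~\ref{thm:main} needs only $\Delta\le M^{-23}$. The number of dates is then independent of $d$.
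\end{remark}

The core of Theorem~\ref{thm:main} is a stability estimate. Let $q=(q^\nu)_{\nu\le N}$ be a family of vector-valued polynomials in $z$, of degree at most $k$, with random square-integrable coefficients. Put
\[
\|q\|_*^2=\E\,\frac1N\sum_\nu\Lambda_n^\nu(|q^\nu|^2).
\]
By (C1) this is a Hilbert seminorm. Since $\Lambda^\nu_n$ extends $\Lambda^\nu_j$, it can be computed with $\Lambda_j^\nu$ when $q$ involves only $z_1,\dots,z_j$. Inside $\|\cdot\|_*$ we omit the index $\nu$. In particular $e_j=z_j-Z_j$, which stands for $(z_j-Z_j^\nu)_\nu$, is the error made on the noise.

Let $H=M^{-2}$ and $m=H/h=M^{21}$. For the analysis only, consider the coarse Euler scheme
\begin{equation}\label{eq:coarse}
\bar X_0=x_0,\qquad \bar X_{a+1}=\bar X_a+H\,b(aH,\bar X_a)+\sigma(aH,\bar X_a)\sqrt h\sum_{j=am+1}^{(a+1)m}Z_j .
\end{equation}

\begin{prop}\label{prop:stab}
Let $f$ be a $K$-Lipschitz map from $\R^d$ to a Euclidean space of any dimension, and let $0\le a\le M^2$. There is a deterministic polynomial $p$ of degree at most $r$ in $z_1,\dots,z_{am}$ such that
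\[
\|f(\bar X_a)-p(Z)\|\le\frac{C\sqrt d}M,\qquad
\|p(z)-p(Z)\|_*\le C\sqrt h\sum_{j\le am}\|e_j\|_*+\frac{C\sqrt d}M .
\]
\end{prop}

The polynomial $p$ need not be Lipschitz, and the functionals $\Lambda_n^\nu$ need not come from probability measures. Nevertheless the second bound is linear in the errors $e_j$, with a constant that depends on neither $d$ nor the degree. This is what lets Gronwall's lemma close the loop between the drift and the noise.

To prove it, we replace the $Z_j$ by the $z_j$ in chronological order. Since the algorithm is causal, every intermediate noise has nearly Gaussian moments. The Jacobian of $p$ is close in $L^2(\gamma)$ to a matrix of bounded operator norm. We express that bound as an approximate sum-of-squares identity, which therefore holds for the intermediate noises too.

\section*{Conclusion}

At fixed accuracy per coordinate, an Euler generator trained with a convex conditional loss learns every elliptic Lipschitz diffusion in time polynomial in the dimension. The exponent is polynomial in $1/\varepsilon$, and it has to be. The result concerns complexity: our exponents are far too large for practical use, and we report no experiments. We have not determined the optimal power of $1/\varepsilon$. Two other cases remain open: a degenerate volatility, and an unknown state-dependent volatility observed at a number of dates independent of $d$.

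\section*{Broader impact}

The guarantee is a mean square bound averaged over coordinates. It does not certify an individual asset, a concentrated portfolio or a rare event. A generator used for stress testing needs separate validation on these points.

\newpage
\appendix
\section{Material of Section \ref{sec:method}}

\subsection{Counterexample}\label{app:counter}

Let $d$ be a multiple of four. Let $X^+$ and $X^-$ start at $0$ and consist of $d/4$ independent blocks with identity volatility and drift
\[
(0,\ 0,\ 0,\ \pm\tanh x_1\tanh x_2\tanh x_3).
\]
Changing the sign of any one coordinate of a block exchanges the two laws of that block. So any three coordinates have the same joint path law under $X^+$ and $X^-$. An entry of the conditional mean or covariance given one coordinate involves at most three coordinates. The coordinatewise Bures--Wasserstein loss between the two laws is therefore zero, for every time grid and every partition. But the expectation of $x_4\tanh x_1\tanh x_2\tanh x_3$ at time $1$ is positive for $X^+$ and negative for $X^-$. Summing over blocks, $\mathcal W_2(\mathcal L(X^+),\mathcal L(X^-))\ge c\sqrt d$ for an absolute $c>0$.

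\subsection{Preliminary estimates}

Write $\epsilon=\eta+1/M$, and let $(\mathcal G_t)$ be the joint filtration of the $N$ copies. The functionals $\Lambda_j^\nu$ are $\mathcal G_{t_j}$-measurable, so they are independent of all the $Z^{\nu'}_i$ with $i>j$. Let $D\le(nd+1)^k$ be the dimension of the space of polynomials of degree at most $k$ in $z_1,\dots,z_n$.

We recall standard facts on Gaussian space \citep{janson}. Let $F=\sum_lF_l$ be the decomposition of a vector-valued function by Hermite degree. Put $\Pi_rF=\sum_{l\le r}F_l$ and $P_sF=\sum_le^{-sl}F_l$. The operator $P_s$ is a product of Markov kernels, one for each coordinate, each preserving $\gamma$. We have $\nabla P_s=e^{-s}P_s\nabla$, $\nabla\Pi_r=\Pi_{r-1}\nabla$ and $\|\nabla F\|^2=\sum_l l\|F_l\|^2$. Consequently
\begin{equation}\label{eq:gauss}
\|F-P_sF\|\le\sqrt s\,\|\nabla F\|,\quad
\|F-\Pi_rF\|\le\frac{\|\nabla F\|}{\sqrt r},\quad
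\|\nabla P_sF\|\le\frac{\|F\|}{\sqrt s},\quad
\|\nabla\Pi_rF\|\le\sqrt r\,\|F\| .
\end{equation}
By hypercontractivity, $\|\phi_\alpha\|_{L^q(\gamma)}\le(q-1)^{|\alpha|/2}$ for $q\ge2$.

We also use two matrix inequalities:
\begin{equation}\label{eq:AY}
|(AA^\top)^{1/2}-(BB^\top)^{1/2}|\le\sqrt2\,|A-B|,\qquad |A-B|\le K|A^2-B^2|\ \ \text{if }A\succeq0,\ B\succeq I/K .
\end{equation}
The first holds for all matrices of the same shape \citep{ay}. The second follows from $\langle u,(A^2-B^2)v\rangle=(\lambda+\mu)\langle u,(A-B)v\rangle$ when $Au=\lambda u$ and $Bv=\mu v$.

\begin{lemma}\label{lem:data}
Let $1\le i\le n$, $a=\lfloor(i-1)/m\rfloor$ and $\bar\beta_i=h^{-1}\int_{t_{i-1}}^{t_i}\beta_tdt$. Then
\begin{align}
\|\beta_t-b(aH,\bar X_a)\|+\|\Sigma_t-\sigma(aH,\bar X_a)\|&\le C\epsilon\sqrt d\qquad(t_{i-1}\le t\le t_i),\label{eq:d1}\\
\frac1h\int_{t_{i-1}}^{t_i}\|\widehat\Sigma_t-\Sigma_t\|^2dt&\le Ch^2d,\label{eq:d2}\\
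\|\xi_i-Z_i-\sqrt h\,\Gamma_i\bar\beta_i\|&\le C\epsilon\sqrt{hd}.\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
By (A1), $\|X_t-X_u\|\le2K\sqrt{d|t-u|}$. For any $a$ and any $t\in[aH,(a+1)H]$, (A2) therefore bounds the left side of \eqref{eq:d1} by $C\epsilon\sqrt d+C\|X_{aH}-\bar X_a\|$. It\^o's isometry gives
\[
\|X_{aH}-\bar X_a\|^2\le C\epsilon^2d+CH\sum_{a'<a}\|X_{a'H}-\bar X_{a'}\|^2 ,
\]
and Gronwall's lemma proves \eqref{eq:d1}.

Consider a window $[u,u+h^3]$ used to define $\widehat\Sigma$. It contains $Q=h^3/\Delta\ge d/h^2$ observed increments. Let $\mathsf X$ and $\mathsf W$ be the $d\times Q$ matrices of the increments of $X$ and $W$, divided by $h^{3/2}$. Then
\[
\|\mathsf X-\Sigma_u\mathsf W\|^2\le Cdh^3,\qquad \|\mathsf W\mathsf W^\top-I\|^2=d(d+1)/Q\le2dh^2 ,
\]
where the first bound comes from (A1). By \eqref{eq:AY},
\[
|(\mathsf X\mathsf X^\top)^{1/2}-\Sigma_u|\le\sqrt2\,|\mathsf X-\Sigma_u\mathsf W|+K^3|\mathsf W\mathsf W^\top-I| .
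\]
The map $\pi$ is $1$-Lipschitz and fixes $\Sigma_t$. Using (A1) again, $\|\widehat\Sigma_t-\Sigma_t\|\le Ch\sqrt d$ for $t>h^3$. The interval $[0,h^3]$ contributes at most $K^2h^2d$ to the left side of \eqref{eq:d2}. This proves \eqref{eq:d2}.

Finally, $\widehat\Sigma$ is predictable and
\[
\xi_i-Z_i-\sqrt h\,\Gamma_i\bar\beta_i=\frac1{\sqrt h}\int_{t_{i-1}}^{t_i}\widehat\Sigma_t^{-1}(\Sigma_t-\widehat\Sigma_t)\,dW_t+\frac1{\sqrt h}\int_{t_{i-1}}^{t_i}\widehat\Sigma_t^{-1}(\beta_t-\bar\beta_i)\,dt .
\]
The first term has norm at most $Ch\sqrt d$ by \eqref{eq:d2}. The second has norm at most $C\epsilon\sqrt{hd}$ by \eqref{eq:d1}. Since $\sqrt h\le\epsilon$, this gives \eqref{eq:d3}.
\end{proof}

For a probability measure $\mu$ on $\R^d$, let $\Lambda\otimes\mu$ be the functional that integrates $z_i$ against $\mu$ and then applies $\Lambda$ to the variables $z_{<i}$.

\begin{lemma}\label{lem:feas}
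If $c_1$ is large enough, the family $(\Lambda_{i-1}^\nu\otimes\gamma)_\nu$ is always admissible at date $i$, and the family $(\Lambda^\nu_{i-1}\otimes\delta_{Z_i^\nu})_\nu$ is admissible with probability at least $1-h^4$.
\end{lemma}

\begin{proof}
Both families extend $(\Lambda_{i-1}^\nu)$ and are nonnegative on squares. The matrix $\Gr(\Lambda^\nu_{i-1}\otimes\gamma)$ is block diagonal. It has at most $D$ blocks, each a principal submatrix of $\Gr(\Lambda_{i-1}^\nu)$. So the first family satisfies (C2) with tolerance $(i-1)/(2n)$, and its traces are at most $DR^{i-1}\le R^i/2$.

Let $\Gr^\nu=\Gr(\Lambda^\nu_{i-1}\otimes\delta_{Z_i^\nu})$ and $T^\nu=\sum_{|\alpha|\le k}\phi_\alpha(Z_i^\nu)^2$. Then $|\Gr^\nu|\le\tr\Gr^\nu\le R^{i-1}T^\nu$. Hypercontractivity gives $\|T^\nu\|_{L^q}\le D(2q)^k$. Taking $q=8n$ and using $R^{8n}=N^2$,
\[
\mathbb P\big(\max_\nu T^\nu>R\big)\le\big(D(16n)^k\big)^{8n}/N .
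\]
Given $\mathcal G_{t_{i-1}}$, the $\Gr^\nu$ are independent with means $\Gr(\Lambda^\nu_{i-1}\otimes\gamma)$. By Chebyshev's inequality and $R^{2n}=\sqrt N$,
\[
\mathbb P\Big(\Big|\frac1N\sum_\nu\big(\Gr^\nu-\Gr(\Lambda^\nu_{i-1}\otimes\gamma)\big)\Big|>\frac1{2n}\Big)\le\frac{4n^2D^216^k}{\sqrt N}.
\]
Outside these two events the second family is admissible. By \eqref{eq:param}, the two probabilities sum to at most $h^4$ when $c_1$ is large enough in terms of $c_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stab}}

For a deterministic polynomial $q(z_1,\dots,z_n)$, define the family
\[
(V_jq)^\nu=q(z_1,\dots,z_j,Z^\nu_{j+1},\dots,Z_n^\nu),\qquad0\le j\le n .
\]

\begin{lemma}\label{lem:hybrid}
If $\deg q\le k$, then $\|V_jq\|_*\le2\|q\|$. If $A(z_{<j})$ is a deterministic matrix polynomial with $d$ columns and degree at most $k-1$, then
\begin{equation}\label{eq:rough}
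\|Ae_j\|_*\le4\|A\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $q=\sum_\alpha q_\alpha(z_{\le j})\phi_\alpha(z_{>j})$. Since $Z^\nu_{>j}$ is independent of $\Lambda_j^\nu$, (C2) gives
\[
\|V_jq\|_*^2=\sum_\alpha\E\frac1N\sum_\nu\Lambda_j^\nu(|q_\alpha|^2)\le\frac32\sum_\alpha\|q_\alpha\|^2=\frac32\|q\|^2 .
\]
For the second claim take $q=A(z_{<j})z_j$. Then $\|q\|=\|A\|$ and $Ae_j=V_jq-V_{j-1}q$.
\end{proof}

Inequality \eqref{eq:rough} lets us discard a matrix that is small in $L^2(\gamma)$, however it is aligned with $e_j$. We also need a bound proportional to $\|e_j\|_*$ for a matrix of bounded operator norm. It rests on a dimension-free polynomial approximation in the norm
\[
\|U\|_{(4)}=\Big(\int\tr\big((U^*U)^2\big)\,d\gamma\Big)^{1/4},
\]
which is the $L^4(\gamma)$ norm with values in the Schatten class of order four.

\begin{lemma}\label{lem:L4}
There is an absolute constant $c_2$ with the following property. For every $\theta\in(0,1/2]$ and every real matrix-valued $U\in L^4(\gamma)$, there is a real matrix polynomial $\widetilde U$ of degree at most $\theta^{-c_2}$ such that
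$\|\widetilde U-P_{\theta^6}U\|_{(4)}\le\theta\|U\|_{(4)}$.
\end{lemma}

\begin{proof}
First let $U=\sum_lU_l$ be a polynomial, decomposed by Hermite degree, and put $g(\zeta)=\sum_l\zeta^lU_l$ for $\zeta\in\mathbb C$. Fix $|\vartheta|\le\pi/3$ and let $B=g(\exp(-\tau e^{\mathrm i\vartheta}))$ for $\tau\ge0$. Write $B_v$ for the derivative of $B$ in the $v$-th scalar variable. Gaussian integration by parts gives
\[
\frac d{d\tau}\|B\|_{(4)}^4=-4\,\mathrm{Re}\Big[e^{\mathrm i\vartheta}\sum_v\int\Big(|B^*B_v|^2+|B_vB^*|^2+\tr(B^*B_vB^*B_v)\Big)d\gamma\Big].
\]
The modulus of the last trace is at most $|B^*B_v|^2$. By cyclicity it is also at most $|B_vB^*|^2$, hence at most half the sum of the two. Since $\cos\vartheta\ge1/2$, the derivative is nonpositive. Therefore $\|g(\zeta)\|_{(4)}\le\|U\|_{(4)}$ on
\[
\Omega=\{0\}\cup\{e^{-t}:\ t\ne0,\ |\arg t|<\pi/3\}.
\]

The set $\Omega$ contains the open disc of radius $e^{-\pi/\sqrt3}$ about $0$, so it is open. It contains $[0,1)$. It also contains $1-\omega$ for all sufficiently small $\omega\neq0$ with $|\arg\omega|\le\pi/4$. By compactness there is an absolute $\kappa\in(0,1/2)$ such that $\Omega$ contains
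\[
\{1-\omega:\ 0<|\omega|<2^\kappa,\ |\arg\omega|<\kappa\pi/2\}.
\]
Hence $\chi(\lambda)=1-(1-\lambda)^\kappa$ maps the open unit disc into $\Omega$.

Expand $g(\chi(\lambda))=\sum_l\lambda^lG_l$. Since $\chi(0)=0$, each $G_l$ is a combination of $U_0,\dots,U_l$ with universal real coefficients. Cauchy's formula gives $\|G_l\|_{(4)}\le\|U\|_{(4)}$. Let $u=\theta^6$ and $\lambda_0=1-(1-e^{-u})^{1/\kappa}$. Then $g(\chi(\lambda_0))=P_uU$ and $1-\lambda_0\ge(u/2)^{1/\kappa}$. Thus
\[
\Big\|P_uU-\sum_{l\le l_0}\lambda_0^lG_l\Big\|_{(4)}\le\frac{\lambda_0^{l_0+1}}{1-\lambda_0}\|U\|_{(4)}\le\theta\|U\|_{(4)}
\]
for $l_0=\lfloor\theta^{-c_2}\rfloor$ and $c_2$ large. In each fixed dimension, the operator $P_u$ and the maps $U\mapsto G_l$ are continuous on $L^4(\gamma)$, and polynomials are dense. So the inequality extends to every $U\in L^4(\gamma)$.
\end{proof}

We now fix $c_0$ in \eqref{eq:param} so that $k\ge2h^{-c_2}+r+1$.

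\begin{lemma}\label{lem:key}
Let $J(z_{<j})$ be a smooth deterministic matrix function with $d$ columns, such that $|J|_{\op}\le1$ everywhere and $\|\nabla J\|\le\sqrt d/h$. Let $A(z_{<j})$ be a deterministic matrix polynomial of the same shape and of degree at most $r$. Then
\[
\|Ae_j\|_*\le\sqrt2\,\|e_j\|_*+4\|A-J\|+Ch\sqrt d .
\]
\end{lemma}

\begin{proof}
Let $S=(2I-J^\top J)^{1/2}\succeq I$. For each partial derivative $\partial$ we have $S\,\partial S+\partial S\,S=-\partial(J^\top J)$. Hence $|\partial S|\le\frac12|\partial(J^\top J)|\le|\partial J|$. The stacked matrix $U=\binom JS$ therefore satisfies
\[
U^\top U=2I,\qquad\|U\|_{(4)}=\sqrt2\,d^{1/4},\qquad\|\nabla U\|^2\le2d/h^2 .
\]
By \eqref{eq:gauss}, $\|U-P_{h^6}U\|^2\le2h^4d$. Also $|U-P_{h^6}U|_{\op}\le2\sqrt2$. Together these give $\|U-P_{h^6}U\|_{(4)}^4\le16h^4d$. Lemma~\ref{lem:L4} with $\theta=h$ then provides a polynomial $\widetilde U=\binom{\tilde J}{\tilde S}$ of degree at most $h^{-c_2}$ with
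\[
\|\widetilde U-U\|_{(4)}\le4hd^{1/4}.
\]
These matrices have at most $d$ nonzero singular values, so
\[
\|\tilde J-J\|\le\|\widetilde U-U\|\le d^{1/4}\|\widetilde U-U\|_{(4)}\le4h\sqrt d .
\]

The matrix $\Xi=\widetilde U^\top\widetilde U-2I$ is a polynomial of degree at most $k-1$. It equals $(\widetilde U-U)^\top\widetilde U+U^\top(\widetilde U-U)$, so H\"older's inequality for Schatten norms gives $\|\Xi\|\le Ch\sqrt d$. For every path we have the polynomial identity
\[
|\tilde Je_j|^2+|\tilde Se_j|^2=2|e_j|^2+\langle e_j,\Xi e_j\rangle .
\]
Apply $\Lambda_j^\nu$, average over $\nu$ and take expectations. Positivity on squares, the Cauchy--Schwarz inequality and \eqref{eq:rough} yield
\[
\|\tilde Je_j\|_*^2\le2\|e_j\|_*^2+4\|e_j\|_*\|\Xi\|\le2\big(\|e_j\|_*+\|\Xi\|\big)^2 .
\]
Finally, \eqref{eq:rough} gives $\|(A-\tilde J)e_j\|_*\le4\|A-J\|+16h\sqrt d$. The triangle inequality concludes.
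\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
\emph{Step 1: the polynomial.} Write $f(\bar X_a)=F(Z_1,\dots,Z_{am})$. The function $F$ is locally Lipschitz with linear growth. Let $\partial_j$ denote the Jacobian in $z_j\in\R^d$. Call \emph{blocks} the groups of $m$ indices that are summed in \eqref{eq:coarse}. If $j$ and $j'$ lie in the same block, then $\partial_jF=\partial_{j'}F$.

Replacing $z_j$ by $z_j+v$ moves the state at the end of its block by at most $K\sqrt h|v|$. Each later step of \eqref{eq:coarse} multiplies the mean square of the difference by at most $(1+KH)^2+K^2H$, and there are at most $1/H$ such steps. By Fatou's lemma there is $L=L(K)$ such that, for almost every $z_{\le j}$,
\begin{equation}\label{eq:jac}
\int|\partial_jF(z)\,v|^2\,\gamma(dz_{>j})\le L^2h|v|^2\qquad\text{for all }v\in\R^d .
\end{equation}
In particular $\|\partial_jF\|\le L\sqrt{hd}$ and $\|\nabla F\|\le L\sqrt d$.

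Let $s=M^{-2}$ and $p=\Pi_rP_sF$. By \eqref{eq:gauss}, $\|F-p\|\le(\sqrt s+r^{-1/2})L\sqrt d\le C\sqrt d/M$, which is the first claim. For the second, decompose $p$ by Hermite degree in $z_j$:
\[
p=p_j^{0}+B_jz_j+p_j^{\ge2},\qquad B_j=\int\partial_jp\;\gamma(dz_j).
\]
Since $V_jp_j^0=V_{j-1}p_j^0$, we get
\begin{equation}\label{eq:tel}
p(z)-p(Z)=\sum_{j\le am}(V_j-V_{j-1})p=\sum_{j\le am}B_j(z_{<j},Z_{>j})\,e_j+\sum_{j\le am}(V_j-V_{j-1})p_j^{\ge2}.
\end{equation}

\emph{Step 2: the linear terms.} Fix $j$ and let $G=e^{-s}P_s\partial_jF$, so that $\partial_jp=\Pi_{r-1}G$. By Jensen's inequality and the product structure of $P_s$, the bound \eqref{eq:jac} holds with $G$ in place of $\partial_jF$. By \eqref{eq:gauss} and $sr=M$,
\[
\|\nabla G\|\le LM\sqrt{hd},\qquad\|G-\partial_jp\|\le Le^{-M}\sqrt{hd}.
\]

Let $\mathcal H$ be the finite-dimensional Hilbert space of polynomials of degree at most $r$ in $z_{>j}$, with values in the target space of $f$ and with the $L^2(\gamma)$ norm. Define $G^\flat(z_{<j}):\R^d\to\mathcal H$ by letting $G^\flat(z_{<j})v$ be the orthogonal projection on $\mathcal H$ of the function $z_{\ge j}\mapsto G(z)v$. The operation $\flat$ is an $L^2$ contraction and commutes with derivatives in $z_{<j}$. Put
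\[
J=\frac{G^\flat}{L\sqrt h},\qquad A=\frac{(\partial_jp)^\flat}{L\sqrt h},
\]
viewed as matrices in an orthonormal basis of $\mathcal H$. The entries of $J$ are in the range of $P_s$, hence smooth. Moreover $|J|_{\op}\le1$, $\|\nabla J\|\le M\sqrt d\le\sqrt d/h$ and $\|A-J\|\le e^{-M}\sqrt d$.

We have $(\partial_jp)^\flat(z_{<j})v=B_j(z_{<j},\cdot)v$. Also $Z^\nu_{>j}$ is independent of $(\Lambda_j^\nu,Z_j^\nu)$. Integrating it out and applying Lemma~\ref{lem:key},
\[
\|B_j(z_{<j},Z_{>j})e_j\|_*=L\sqrt h\,\|Ae_j\|_*\le C\sqrt h\,\Big(\|e_j\|_*+(e^{-M}+h)\sqrt d\Big).
\]
There are at most $n=M^{23}$ terms, and $\sqrt n\,(e^{-M}+h)\le C/M$. So the first sum in \eqref{eq:tel} has seminorm at most $C\sqrt h\sum_{j\le am}\|e_j\|_*+C\sqrt d/M$.

\emph{Step 3: the remainders.} Bounding the terms of the second sum one by one is not enough, so we use orthogonality on short windows. Cut each block into windows of $w=M^9$ consecutive indices. For $j$ in a window $\mathcal I$, write $p_j^{\ge2}=p_j'+p_j''$. Here $p_j'$ collects the Hermite terms that involve no $z_{j'}$ with $j'\in\mathcal I\setminus\{j\}$.

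By \eqref{eq:gauss}, $\|\nabla^2p\|^2\le rL^2d$ and $\|\nabla^3p\|^2\le r^2L^2d$. The Jacobians $\partial_jp$ coincide within a block. Hence, for $j$ and $j'$ in the same block,
\[
\|\partial_j^2p\|^2\le rL^2d/m^2,\qquad\|\partial_j^2\partial_{j'}p\|^2\le r^2L^2d/m^3 .
\]
A Hermite term of degrees $l$ in $z_j$ and $l'$ in $z_{j'}$, with $j'\ne j$, is counted with weight $l(l-1)$ in the first squared norm and $l(l-1)l'$ in the second. Therefore
\[
\|p_j'\|\le\frac{L\sqrt{rd}}{m},\qquad\|p_j''\|\le\frac{Lr\sqrt{wd}}{m^{3/2}} .
\]

Let $\mathcal I=\{j_0+1,\dots,j_0+w\}$. For $j\in\mathcal I$ we have $V_jp_j'=V_{j_0+w}p_j'$ and $V_{j-1}p_j'=V_{j_0}p_j'$. The polynomials $p_j'$, $j\in\mathcal I$, are orthogonal in $L^2(\gamma)$. By Lemma~\ref{lem:hybrid},
\[
\Big\|\sum_{j\in\mathcal I}(V_j-V_{j-1})p_j'\Big\|_*=\Big\|(V_{j_0+w}-V_{j_0})\sum_{j\in\mathcal I}p_j'\Big\|_*\le\frac{4L\sqrt{wrd}}m .
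\]
The same lemma gives $\|(V_j-V_{j-1})p_j''\|_*\le4\|p_j''\|$. There are at most $n/w$ windows and $n$ indices, and $n/m=M^2$. So the second sum in \eqref{eq:tel} has seminorm at most
\[
4LM^2\sqrt d\,\Big(\sqrt{r/w}+r\sqrt{w/m}\Big)=\frac{8L\sqrt d}M .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The two least squares problems have unique solutions by (C2), and admissible families exist by Lemma~\ref{lem:feas}. Fix $i$ and let $a=\lfloor(i-1)/m\rfloor$. Let $p_i^b$ and $p_i^\sigma$ be the polynomials given by Proposition~\ref{prop:stab} for $f=b(aH,\cdot)$ and $f=\sigma(aH,\cdot)$. They depend only on $z_{<i}$. Put
\[
\mathcal E_i=\epsilon\sqrt d+\sqrt h\sum_{j<i}\|e_j\|_* .
\]
For a family of identically distributed random vectors that does not involve $z$, the seminorm $\|\cdot\|_*$ equals $\|\cdot\|$. So Proposition~\ref{prop:stab}, \eqref{eq:d1} and \eqref{eq:d2} give
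\begin{equation}\label{eq:approx}
\|\bar\beta_i-p_i^b(z)\|_*+\|\bar\Sigma_i-p_i^\sigma(z)\|_*\le C\mathcal E_i .
\end{equation}

\emph{Step 1: the regressions.} Fix the data. Equip the families of polynomials in $z_{<i}$ with the semi-inner product $\frac1N\sum_\nu\Lambda_{i-1}^\nu(\langle q^\nu,\tilde q^\nu\rangle)$. Let $\mathsf P$ be the orthogonal projection on the polynomials of degree at most $r$ that do not depend on $\nu$. Then
\[
\hat s_i=\mathsf P\bar\Sigma_i,\qquad\hat b_i=\mathsf P\bar\beta_i+\mathsf P\mathcal N,\qquad\text{where }\mathcal N^\nu=\frac1h\int_{t_{i-1}}^{t_i}\Sigma^\nu_t\,dW^\nu_t .
\]
Given $\mathcal G_{t_{i-1}}$, the $\mathcal N^\nu$ are centered and orthogonal, with second moments at most $K^2d/h$. By (C2), the Gram matrix of the $\phi_\alpha$ lies between $I/2$ and $3I/2$. Using also $\Lambda(\phi_\alpha)^2\le\Lambda(\phi_\alpha^2)$,
\[
\|\mathsf P\mathcal N\|_*^2\le2\sum_{|\alpha|\le r}\E\Big|\frac1N\sum_\nu\Lambda^\nu_{i-1}(\phi_\alpha)\,\mathcal N^\nu\Big|^2\le\frac{3K^2dD}{hN}\le Ch^2d .
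\]
The projection $\mathsf P$ is a contraction and fixes $p_i^b$ and $p_i^\sigma$. So \eqref{eq:approx} yields
\begin{equation}\label{eq:reg}
\|\hat b_i-p_i^b\|_*+\|\hat s_i-p_i^\sigma\|_*+\|\hat b_i-\bar\beta_i\|_*\le C\mathcal E_i .
\end{equation}

\emph{Step 2: the conditional loss.} Define the family
\[
u_i=\xi_i-Z_i-\sqrt h\,\Gamma_i\hat b_i(z_{<i}).
\]
The vector inside the loss \eqref{eq:loss} is $u_i-e_i$. Since $|\Gamma_i^\nu|_{\op}\le K$, the polynomial $K^2|q|^2-|\Gamma_i^\nu q|^2$ is a sum of squares for every $q$. Multiplication by $\Gamma_i$ therefore increases $\|\cdot\|_*$ by a factor of at most $K$. By \eqref{eq:d3} and \eqref{eq:reg},
\[
\|u_i\|_*\le C\sqrt h\,\mathcal E_i .
\]

Let $\Lambda^\circ$ be the family $(\Lambda^\nu_{i-1}\otimes\delta_{Z_i^\nu})_\nu$ when it is admissible. On the complementary event $\mathcal B$, let it be $(\Lambda^\nu_{i-1}\otimes\gamma)_\nu$. Let $\|\cdot\|_\circ$ be the seminorm defined with $\Lambda^\circ$ in place of $\Lambda_i$. Since $u_i$ does not involve $z_i$, we have $\|u_i\|_\circ=\|u_i\|_*$. By Lemma~\ref{lem:feas} and the Cauchy--Schwarz inequality,
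\[
\|e_i\|_\circ^2=\E\Big[\mathbf 1_{\mathcal B}\,\frac1N\sum_\nu\big(d+|Z_i^\nu|^2\big)\Big]\le3d\sqrt{\mathbb P(\mathcal B)}\le3dh^2 .
\]
The family $\Lambda^\circ$ is always admissible, so $\ell_i(\Lambda_i)\le\ell_i(\Lambda^\circ)+h^2$. Taking expectations gives $\|u_i-e_i\|_*\le\|u_i-e_i\|_\circ+h$. Consequently
\begin{equation}\label{eq:noise}
\|e_i\|_*\le2\|u_i\|_*+Ch\sqrt d\le C\sqrt h\,\mathcal E_i .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:noise}, $\mathcal E_{i+1}\le(1+Ch)\mathcal E_i$. Since $\mathcal E_1=\epsilon\sqrt d$ and $nh=1$, we get $\mathcal E_i\le C\epsilon\sqrt d$ for all $i$.

The lower bound in (C2) holds for every realization of the data and every polynomial of degree at most $k$. It therefore applies to the random polynomials $\hat b_i-p_i^b$ and $\hat s_i-p_i^\sigma$. With \eqref{eq:reg},
\[
\E\int\big(|\hat b_i-p_i^b|^2+|\hat s_i-p_i^\sigma|^2\big)\,d\gamma\le2\|\hat b_i-p_i^b\|_*^2+2\|\hat s_i-p_i^\sigma\|_*^2\le C\epsilon^2d .
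\]
For a fresh path and $t\in[t_{i-1},t_i]$, \eqref{eq:d1} and Proposition~\ref{prop:stab} give
\[
\|\beta_t-p_i^b(Z_{<i})\|+\|\Sigma_t-p_i^\sigma(Z_{<i})\|\le C\epsilon\sqrt d .
\]
The fresh noise has law $\gamma$ and is independent of the training data. Also $|\Sigma_t-\pi(\hat s_i)|\le|\Sigma_t-\hat s_i|$. The last two displays thus give $\E\,\mathcal D(X,Y)^2\le C\epsilon^2$. The running time is established in Appendix~\ref{app:time}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof all constants are absolute. Let $q=\lfloor d/2\rfloor$. Let $l\le q$ be a large integer, to be chosen at the end, and put $Q=\binom ql$.

\emph{Step 1: many Lipschitz drifts.} Let $\omega=(\omega_{a,S})$ be an array of signs indexed by $a\le q$ and by the $l$-element subsets $S$ of $\{1,\dots,q\}$. Define $g_\omega:\R^q\to\R^q$ by
\[
g_{\omega,a}(y)=Q^{-1/2}\sum_S\omega_{a,S}\prod_{j\in S}y_j .
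\]
Draw $\omega$ uniformly. For $y\in\{\pm1\}^q$ and unit vectors $u,v$, the quantity $\langle u,\nabla g_\omega(y)v\rangle$ is a Rademacher sum. Its variance is at most $Q^{-1}\sum_Sl\sum_{j\in S}v_j^2=l^2/q$. So it exceeds $4l$ with probability at most $e^{-8q}$.

Take a union bound over the $2^q$ vertices and over $u,v$ in a $1/4$-net of the sphere of size at most $9^q$. For at least half of the arrays, we get $|\nabla g_\omega|_{\op}\le8l$ at every vertex. The Jacobian is affine in each variable, so this bound holds on all of $[-1,1]^q$.

A Hamming ball of radius $qQ/4$ contains a fraction at most $e^{-qQ/8}$ of all arrays. A greedy choice thus gives a set $\mathcal V$ of at least $\frac12e^{qQ/8}$ such arrays, at mutual Hamming distances at least $qQ/4$.

Let $\psi(x)=\max(-1,\min(1,lx))$, applied coordinatewise, and let $f_\omega=(g_\omega\circ\psi)/(8l^2)$. For $\omega\in\mathcal V$ this map is $1$-Lipschitz. Let $P_\omega$ be the law of the diffusion started at $0$ with two blocks of dimension $q$,
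\[
dX'_t=dW'_t,\qquad dX''_t=f_\omega(X'_t)\,dt+dW''_t ,
\]
and one more Brownian coordinate if $d$ is odd. Since $\psi$ is odd, the products $\prod_{j\in S}\psi(W'_{t,j})$ for different sets $S$ are orthogonal, even at different times. In particular $\E|f_\omega(X_t')|^2\le q$. So (A1) and (A2) hold with $K=1$ and $\eta=0$. By Girsanov's theorem, the relative entropy of $P_\omega$ with respect to Wiener measure is at most $q$.

\emph{Step 2: separation.} For a scalar Brownian motion $B$, let $\rho(t,u)=\E[\psi(B_t)\psi(B_u)]$. It is nonnegative because $\psi$ is odd and nondecreasing. Suppose that $t,u\in[1/2,1]$ and $|t-u|\le l^{-2}$. Outside an event of probability $O(1/l)$, the variables $B_t$ and $B_u$ have the same sign and modulus at least $1/l$. Hence $\rho(t,u)\ge1-O(1/l)$, and $\iint\rho^l\ge c\,l^{-2}$ for large $l$.

Put $I_\omega(x)=\int_0^1f_\omega(x_t')dt$. For distinct $\omega,\tilde\omega\in\mathcal V$, orthogonality gives
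\[
\E|I_\omega(X)-I_{\tilde\omega}(X)|^2=\frac{|\omega-\tilde\omega|^2}{64\,l^4Q}\iint\rho(t,u)^l\,dt\,du\ge c\,q\,l^{-6}.
\]
The functional $x\mapsto|x_1''-I_\omega(x)|$ is $2$-Lipschitz for the supremum norm. Its $L^2$ norm under $P_\omega$ is $\sqrt q$. Under $P_{\tilde\omega}$ it is at least $\sqrt{q(1+cl^{-6})}$, because $W'$ and $W''$ are independent. Therefore $\mathcal W_2(P_\omega,P_{\tilde\omega})\ge c\,l^{-6}\sqrt d$.

\emph{Step 3: Fano's inequality.} Choose $l=\lfloor c'\varepsilon^{-1/6}\rfloor$, with $c'\le1$ so small that this separation exceeds $8\varepsilon\sqrt d$. For small $\varepsilon$ and $d\ge1/\varepsilon$, the integer $l$ is large and $q/l\ge\sqrt d$. By Markov's inequality, the law $P_\omega$ closest to $\widehat P$ is the true one with probability at least $3/4$. Fano's inequality then gives
\[
Nq+\log2\ge\tfrac34\log|\mathcal V|\ge\tfrac34\big(qQ/8-\log2\big).
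\]
Thus $N\ge3Q/32-2$. Since $Q\ge(q/l)^l\ge d^{\,l/2}$, we obtain $N\ge d^{\,l/4}$. \qed

\section{Algorithm details}\label{app:time}

We count arithmetic operations on real numbers, and charge a polynomial cost for the eigendecomposition of a symmetric matrix. By discarding observations we may assume $1/\Delta\le2d/h^5\le N$; assumption (A1) remains true when $\Delta$ increases. Since $D\le N$, the whitening and the two regressions cost $N^{O(1)}$ operations. The Gram matrices of the regressions are at least $I/2$. So the coefficients of $\hat b_i$, and those of the linear function $\ell_i$, are bounded by a polynomial in $N$, $K$ and the largest observed value.

For the semidefinite program we use the ellipsoid method \citep{gls}. Suppose that a convex set has a separation oracle, contains a ball of radius $\rho_-$ and lies in a known ball of radius $\rho_+$. Suppose that a linear function varies by at most $\Theta$ on this set. Then the method finds a feasible point within $\tau$ of the minimum, in a number of steps polynomial in the dimension and in $\log(2+\Theta/\tau)+\log(\rho_+/\rho_-)$.

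We maintain a positive lower bound $\lambda_{i-1}$ on the eigenvalues of all the $\Gr(\Lambda^\nu_{i-1})$, starting from $\lambda_0=1$. Identify a family of extensions of $(\Lambda^\nu_{i-1})$ with its tuple of Gram matrices. These tuples form an affine space of dimension at most $ND^2$, which we equip with the Frobenius norm. Let $\Lambda^\gamma=(\Lambda^\nu_{i-1}\otimes\gamma)_\nu$. By the first part of the proof of Lemma~\ref{lem:feas}, the admissible set contains the ball of radius $\min(\lambda_{i-1},1/(2n))$ about $\Lambda^\gamma$ in this affine space. By the trace bounds, it lies in the ball of radius $2N$ about the same point. Separation reduces to computing eigenvalues and eigenvectors.

We find an admissible $\Lambda$ within $h^2/2$ of the minimum, and return
\[
\Lambda_i=(1-\kappa_i)\Lambda+\kappa_i\Lambda^\gamma,\qquad\kappa_i=\frac{h^2}{2(1+\ell_i(\Lambda^\gamma))}.
\]
This family is admissible and within $h^2$ of the minimum. It uses only the data up to time $t_i$, and we may take $\lambda_i=\kappa_i\lambda_{i-1}$. Then $\log(1/\lambda_i)\le\sum_{j\le i}\log(1/\kappa_j)$, which is polynomial in $n$, $\log N$ and the logarithm of the largest observed value. This proves the running time stated in Theorem~\ref{thm:main}. After training, sampling a path on the grid $(t_i)$ only requires evaluating $2n$ polynomials of degree at most $r$ and clipping the eigenvalues of $n$ matrices.

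\end{document}
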